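\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{restated}{Theorem}
\newtheorem{cor}{Corollary}
\newproof{proof}{Proof}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\bd}{\boldsymbol{\delta}}

\begin{document}

\begin{frontmatter}

\title{ISP Revisited: Bounding the Regret of Significance-Filtered SGD\\ with One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Workers that train a model together can save bandwidth by holding back their updates until these become significant. Gimeno Sarroca and S\'anchez-Artigas adopted this rule in \textsc{MLLess} and showed that stochastic gradient descent (SGD) keeps its $\mathcal O(\sqrt T)$ regret under it. Their proof, like those for earlier consistency models, splits the regret into three sums and estimates each one. We give a proof that needs no such split. Each noisy view is compared with the midpoint of the current step, and the regret of that step is bounded by the increment of one potential, with no remainder. The proof uses no auxiliary lemma and no earlier regret bound. It also removes a factor $n^{3/2}$ from the cost of the filter, where $n$ is the number of model parameters.
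\end{abstract}

\begin{keyword}
Distributed SGD \sep Significance filter \sep Regret \sep Potential function
\end{keyword}

\end{frontmatter}

\section{Introduction}

Communication is expensive in serverless machine learning, because cloud functions have to exchange their updates through remote storage. The \textsc{MLLess} system~\cite{mlless} lowers this expense with a consistency model called Insignificance-bounded Synchronous Parallel (ISP). Under ISP, a worker publishes its accumulated change to a parameter only when the change is large relative to the parameter itself. An update may therefore stay private forever. Even so, Theorem~1 of~\cite{mlless} states that $T$ steps of SGD on convex losses incur regret $\mathcal O(\sqrt T)$.

The proof of that theorem inherits a pattern from the analysis of Stale Synchronous Parallel (SSP)~\cite{ssp}: carry out the serial analysis of gradient descent, and then add an estimate for the disagreement among the workers. This leads us to ask:
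\begin{quote}\itshape
Can the step size, the gradient norms and the withheld updates all be handled by one inequality?
\end{quote}
We show that they can, for the same algorithm and under the same hypotheses.

\medskip
\noindent\textbf{Main insights.} The proof rests on three observations:
\begin{enumerate}
\item \emph{Seen from the midpoint of a step, there is only one error.} A gradient step changes the squared distance to the optimum by exactly an inner product taken at the midpoint. So all that matters about ISP is how far the noisy view lies from that point.
\item \emph{A constant in the potential pays for this error.} The error at step $t$ has order $1/\sqrt t$, and so does the growth of the weight $\sqrt t$ that the step size puts on the potential. After a constant shift, the potential absorbs the error completely.
\item \emph{The filter controls the Euclidean norm directly.} It suffices to square its coordinatewise test and add. The dimension never enters.
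\end{enumerate}

\noindent\textbf{Roadmap.} \S\ref{sec:why} recalls the usual argument. \S\ref{sec:isp} fixes the model and states the theorem. \S\ref{sec:eval} compares the proofs, \S\ref{sec:rw} credits earlier work, and \S\ref{sec:end} closes the paper. The entire proof is in \ref{sec:analysis}. Variants of the statement, which the proof does not need, are treated in \ref{sec:variants}.

\section{What Makes the Usual Proof Long?}
\label{sec:why}

Let $\bg_t$ be the gradient computed at the noisy view $\tx_t$, and let $\bx_t$ be the state that contains all of the first $t$ updates. Write $D_t:=\frac12\norm{\bx_t-\bx^*}^2$. The analyses in~\cite{mlless,ssp,vap} first prove a lemma that expands $D_t-D_{t-1}$. From it they bound the regret by
\begin{equation}
\label{eq:old}
\sum_{t=1}^T\frac{\eta_t}{2}\norm{\bg_t}^2
+\sum_{t=1}^T\frac{D_{t-1}-D_t}{\eta_t}
+\sum_{t=1}^T\ip{\bg_t}{\tx_t-\bx_{t-1}}.
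\end{equation}

\noindent\textbf{Limitations.} Each sum now needs its own argument. The first calls for a series estimate. The second does not telescope, since the step size $\eta_t$ varies, so it is rearranged by parts and then estimated. The third calls for a bound on the disagreement and another series estimate. In~\cite{mlless}, this last bound passes through the $\ell_1$-norm and a lemma on Hadamard division. Our proof never forms~\eqref{eq:old}.

\section{The ISP Model}
\label{sec:isp}

\subsection{Overview}

There are $P$ workers. Worker $q$ holds a \emph{replica} $\by^q\in\mathbb R^n$, initially $\bx_0$, and a \emph{buffer} $\bd^q$ of unpublished updates, initially zero. Fix $\eta>0$ and $v\ge0$, and set $\eta_t:=\eta/\sqrt t$ and $v_t:=v/\sqrt t$. Step $t=1,2,\dots$ has two parts.

\medskip
\noindent\textbf{Synchronization.} Each worker $q$ selects the coordinates $i$ for which
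\begin{equation}
\label{eq:filter}
|\delta^q_i|>v_t\,|y^q_i|.
\end{equation}
It broadcasts these buffer entries and resets them to zero, and the other workers add them to their replicas. Test~\eqref{eq:filter} is the significance filter of~\cite{mlless} with the denominator cleared, so it is also defined when a parameter vanishes.

\medskip
\noindent\textbf{Update.} Worker $p=t\bmod P$ reads its noisy view $\tx_t:=\by^p$ and computes $\bg_t:=\nabla f_t(\tx_t)$. It adds $\bu_t:=-\eta_t\bg_t$ to its replica and to its buffer.

\medskip
Thus a view lacks exactly the non-significant accumulated updates of the other workers, which is the model analyzed in the appendix of~\cite{mlless}. Corollary~\ref{cor:clocks} covers the case where all $P$ workers compute simultaneously.

\subsection{Regret Bound}

Let $\norm{\cdot}$ be the Euclidean norm and $D(\bx,\bx'):=\frac12\norm{\bx-\bx'}^2$. The \emph{reference states} are $\bx_t:=\bx_0+\bu_1+\dots+\bu_t$. As in~\cite{mlless}, there is no projection: the replicas, the reference states and the minimizer are assumed to lie in the parameter space $\mathcal X$. Also as there, $L$-Lipschitz means that $\norm{\nabla f_t}\le L$ on $\mathcal X$.

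\begin{thm}
\label{thm:main}
Let $f_1,\dots,f_T$ be convex and $L$-Lipschitz, and let $\bx^*$ minimize their sum. Assume that $D\le\Delta^2$ on $\mathcal X\times\mathcal X$, and put $M:=\sup_{\bx\in\mathcal X}\norm{\bx}\le\norm{\bx_0}+\sqrt2\Delta$. Then SGD under ISP satisfies
\[
R[X]:=\sum_{t=1}^T\bigl(f_t(\tx_t)-f_t(\bx^*)\bigr)
\le\Bigl(\frac{\Delta^2}{\eta}+\eta L^2+2(P-1)vLM\Bigr)\sqrt T .
\]
\end{thm}

This is Theorem~1 of~\cite{mlless} with an explicit constant: the regret is $\mathcal O(\sqrt T)$, and the average regret vanishes. As usual for regret, and as in the original proof, both assertions are upper bounds, so the second means $\max\{R[X],0\}/T\to0$. A two-sided reading is false even for one worker (\ref{sec:variants}). The theorem is proved in \ref{sec:analysis}.

\section{Evaluation}
\label{sec:eval}

\noindent\textbf{Competing proofs.} Table~\ref{tab:proofs} lists the original proof and the two shortest alternatives we know. One adapts the analysis of Value-bounded Asynchronous Parallel (VAP)~\cite{vap}, which has an absolute threshold. The other applies Zinkevich's serial bound~\cite{zinkevich} to the linear losses $\ip{\bg_t}{\cdot}$ along the reference states, and then adds the disagreement. That route looks brief only while the serial bound is quoted, since the first two sums of~\eqref{eq:old} sit inside its proof.

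\begin{table}[ht]
\centering
\caption{Steps taken by each proof when it is written out in full.}
\label{tab:proofs}
\begin{tabular}{lccc}
\toprule
Proof & Sums to handle & Rearrangement by parts & Norms\\
\midrule
Original~\cite{mlless} & 3 & yes & $\ell_1$, $\ell_2$\\
VAP~\cite{vap} & 3 & yes & $\ell_\infty$, $\ell_2$\\
Serial bound~\cite{zinkevich} plus disagreement & 3 & yes & $\ell_2$\\
This paper & 1 (telescoping) & no & $\ell_2$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Constants.} The first two terms of our bound agree with those of~\cite{mlless}. The third term there is $2\sqrt2\,\Delta(P-1)vL\,n^{3/2}$. It is derived with the estimate $\norm{\tx_t}\le\sqrt2\Delta$, which is valid when $\mathbf 0\in\mathcal X$. In that case $M\le\sqrt2\Delta$, so our third term is smaller by a factor of at least $n^{3/2}$. This gain comes from our third observation alone, and the older proof could adopt it too.

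\medskip
\noindent\textbf{Main insight.} \emph{Three separate estimates can be replaced by a single one-step inequality at no cost in the constants.}

\section{Related Work}
\label{sec:rw}

\noindent\textbf{Consistency models.} The theorem and the ISP model are due to Gimeno Sarroca and S\'anchez-Artigas~\cite{mlless}, who took the significance filter from Gaia~\cite{gaia}. We borrow the reference sequence from Ho et al.~\cite{ssp}, who extended Zinkevich's analysis~\cite{zinkevich} to stale views. The closest earlier results are those of Wei et al.~\cite{vap} and Dai et al.~\cite{dai}. They already show that a disagreement of order $1/\sqrt t$ preserves $\mathcal O(\sqrt T)$ regret. Our contribution is a shorter way to reach this conclusion.

\smallskip
\noindent\textbf{Perturbed iterates.} Comparing an execution with a virtual one that misses no update is also the basis of perturbed iterate analysis~\cite{mania}, of the analysis of error feedback~\cite{stich,karimireddy}, and of elastic consistency~\cite{elastic}. Our Eq.~\eqref{eq:view} is the standard identity of this kind. Recent regret bounds for compressed communication~\cite{yang} likewise estimate the virtual regret and the compression error separately.

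\smallskip
\noindent\textbf{Potential functions.} Bansal and Gupta~\cite{bg} give a systematic account of potential-function proofs for gradient methods, including weighted squared distances, and we follow their viewpoint. Their proof for Lipschitz losses is written for one machine and a constant step, with a remark that steps of order $1/\sqrt t$ also work. It leaves a gradient-norm remainder at each step. The midpoint identity we use is the familiar difference of two squares. What we add is to measure the view from the midpoint and to shift the potential, so that nothing is left over.

\section{Conclusion and Future Work}
\label{sec:end}

The regret bound for ISP follows from one distance estimate and one telescoping inequality, with a constant that has no explicit dependence on the model size. Only the distance estimate involves the protocol. Hence the proof applies to any consistency model whose views stay within $\mathcal O(1/\sqrt t)$ of the reference states. We have not determined whether the linear dependence on $P$ is necessary for ISP.

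\appendix

\section{Convergence Analysis}
\label{sec:analysis}

When worker $p$ reads its replica at step $t$, each entry of each earlier update is either in that replica or still in the buffer of the other worker that produced it. With the buffers taken at that moment, this says that
\begin{equation}
\label{eq:view}
\bx_{t-1}=\tx_t+\sum_{q\ne p}\bd^q .
\end{equation}

\begin{restated}
If the $f_t$ are convex and $L$-Lipschitz, and $D(\bx,\bx')\le\Delta^2$ and $\norm{\bx}\le M$ for all $\bx,\bx'\in\mathcal X$, then
\[
R[X]\le\Bigl(\frac{\Delta^2}{\eta}+2LC\Bigr)\sqrt T,
\qquad\text{where } C:=\frac{\eta L}{2}+(P-1)vM .
\]
\end{restated}

\begin{proof}
Every entry left in a buffer after synchronization satisfies $|\delta^q_i|\le v_t|y^q_i|$, where $\by^q\in\mathcal X$ is the replica used in the test. Squaring and adding gives $\norm{\bd^q}\le v_tM$. By~\eqref{eq:view}, the midpoint $\bmid_t:=\frac12(\bx_{t-1}+\bx_t)$ therefore satisfies
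\begin{equation}
\label{eq:near}
\norm{\bmid_t-\tx_t}=\Bigl\lVert\tfrac12\bu_t+\sum_{q\ne p}\bd^q\Bigr\rVert\le\frac{C}{\sqrt t}.
\end{equation}

Define
\[
B_t:=2LC+\frac{\Delta^2-D(\bx_t,\bx^*)}{\eta}\;\ge\;2LC .
\]
A difference of two squares gives $D(\bx_{t-1},\bx^*)-D(\bx_t,\bx^*)=\ip{\eta_t\bg_t}{\bmid_t-\bx^*}$. Hence
\begin{align*}
f_t(\tx_t)-f_t(\bx^*)
&\le\ip{\bg_t}{\tx_t-\bx^*} &&\text{(convexity)}\\
&\le\ip{\bg_t}{\bmid_t-\bx^*}+\frac{LC}{\sqrt t} &&\text{(Cauchy--Schwarz and \eqref{eq:near})}\\
&\le\sqrt t\,(B_t-B_{t-1})+\frac{B_{t-1}}{2\sqrt t} &&\text{(difference of squares, $B_{t-1}\ge2LC$)}\\
&\le\sqrt t\,B_t-\sqrt{t-1}\,B_{t-1}. &&\bigl(\tfrac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}\bigr)
\end{align*}
Summing over $t=1,\dots,T$ yields $R[X]\le\sqrt T\,B_T\le(2LC+\Delta^2/\eta)\sqrt T$.
\qed
\end{proof}

\section{Variants of the Statement}
\label{sec:variants}

\noindent\textbf{Conventions.} The appendix of~\cite{mlless} uses $\bx_t$ both for the state before $\bu_t$ and for the state after it. The choice does not affect~\eqref{eq:near}, because both states are at distance $\frac12\norm{\bu_t}$ from $\bmid_t$. Nor does it matter whether a buffer is tested against its owner's replica or against $\tx_t$, since any point of $\mathcal X$ has norm at most $M$.

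\medskip
\noindent\textbf{Reference states outside $\mathcal X$.} Suppose that only the replicas and $\bx^*$ are known to lie in $\mathcal X$. Then~\eqref{eq:view} gives $\norm{\bx_{t-1}-\bx^*}\le\sqrt2\Delta+C$ for $t\le T$. The proof uses the lower bound $B_t\ge2LC$ only for $t<T$, so it goes through with $\Delta+C/\sqrt2$ in place of $\Delta$.

\medskip
\noindent\textbf{Other schedules.} Group the steps into \emph{clocks} $\{cP+1,\dots,cP+P\}$, $c\ge0$. If broadcasts arrive only at the end of a clock, its $P$ updates can be computed simultaneously. This changes nothing but the constant in~\eqref{eq:near}.

\begin{cor}
\label{cor:clocks}
Suppose that a worker runs the filter only after its own update $\bu_s$, with threshold $v_s$. Let broadcasts be delivered either all immediately, or all at the end of their clock. Then, with $A:=\max\{\eta L,vM\}$ and the hypotheses of Theorem~\ref{thm:main}, we have $R[X]\le(\Delta^2/\eta+8PLA)\sqrt T$.
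\end{cor}

\begin{proof}
Let $a$ be the last step before $t$ whose broadcast has been delivered, or $0$ if there is none, so that $t-P\le a<t$. As in~\eqref{eq:view}, $\bx_a-\tx_t$ is the sum of the other workers' buffers at the end of step $a$. The nonzero buffers were last filtered at distinct steps $s\in(a-P,a]$, and have norm at most $v_sM$. Moreover, $\bmid_t-\bx_a=\sum_{a<s<t}\bu_s+\frac12\bu_t$. With $b:=\max\{0,t-2P\}$, it follows that
\[
\norm{\bmid_t-\tx_t}\le\sum_{s=b+1}^{t}\frac{A}{\sqrt s}\le2A\bigl(\sqrt t-\sqrt b\bigr)\le\frac{2A(t-b)}{\sqrt t}\le\frac{4PA}{\sqrt t}.
\]
The rest of the proof of Theorem~\ref{thm:main} applies with $C=4PA$.
\qed
\end{proof}

\noindent\textbf{The limit is one-sided.} The average regret can stay below a negative constant along a sequence of horizons. Take $P=n=\eta=1$, $\mathcal X=[-1,1]$ and $x_0=0$. Let $f_t(x)=\frac12(x-a_t)^2$, where $a_t=(-1)^k$ on the block $2^k\le t<2^{k+1}$. Each iterate is a convex combination of the previous one and $a_t$, so it stays in $\mathcal X$.

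Up to time $T$, the distance to $a_t$ is at most $2$ at the start of a block, and each step of the block multiplies it by at most $1-1/\sqrt T$. A block thus costs at most $2\sqrt T$, and the total loss of SGD is $\mathcal O(\sqrt T\log T)$. For $T=4^j-1$, the $a_t$ have mean $-\frac13$, so the best fixed point has loss $4T/9$. Along these horizons, $R[X]/T\to-4/9$.

\end{document}
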